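# Seven Function-preserving Transformations Suffice for Transformer Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Gesmundo and Maile showed that each of the six size hyper-parameters of a Transformer can be increased without changing its function. We ask what their list misses. Can one hyper-parameter be decreased if the other five may grow without bound?

We determine every such change of shape, starting from any model with at least two layers, four hidden dimensions and three neurons per MLP. Only one transformation is missing: a head can be split into several heads of smaller value dimension. MLP width, number of heads, key rank, hidden dimension and depth can never be traded for anything. The obstruction for MLP width and heads is RMSNorm, since without it both can be reduced to one. We also prove that two generic Transformers cannot be run side by side in a single Transformer of any size.

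## 1 Introduction

A function-preserving transformation moves a trained model into a new architecture without altering its outputs. Gesmundo and Maile (2023) give six composable transformations of this kind. They increase the MLP width $p$, the number of heads $E$, the value dimension $v$, the key dimension $k$, the hidden dimension $h$ and the depth $N$.

Two of these expansions appear to make others unnecessary. A larger hidden dimension provides unused coordinates, and new layers provide extra steps. One could evaluate the heads and neurons of a layer one at a time, storing the results in the unused coordinates. Without normalization this works. With normalization, every stored number changes the denominator seen by later sublayers. A sufficiently large model might compensate for that change, and we show that it sometimes can. An impossibility proof must therefore handle an arbitrary computation in arbitrarily many extra coordinates and layers.

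Existing identifiability theorems do not cover this situation. The strongest we know (Konda, 2026) compares models with the same hidden dimension, depth and key dimension. We let all six hyper-parameters differ, and we need only one scalar output at one position.

Our results are: 1) a necessary and sufficient condition for a function-preserving transformation between two shapes, summarized in Table 1; 2) the same condition for an individual model with generic weights and small biases; 3) the impossibility of exact fusion; 4) two constructions showing that the classification fails without normalization and can fail at depth one.

## 2 Transformer architecture formalization

We use the architecture of Gesmundo and Maile, with tokens written as columns. Fix a sequence length $s\ge2$ and an output dimension $o\ge1$. The *shape* of a model is $\sigma=(p,E,v,k,h,N)$. Absorbing the gains and constant factors into the weights, RMSNorm becomes
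$$\nu(x)=x/\sqrt{|x|^2+\varepsilon}.$$
They take $\varepsilon=0$. We let each model have its own $\varepsilon\ge0$.

On input $X=(x_1,\dots,x_s)\in(\mathbb R^h)^s$, the residual stream starts at $x_i^0=x_i+P_i$. There are $2N$ sublayers, indexed by $m=0,\dots,2N-1$. Even sublayers are attention sublayers:
$$x_i^{m+1}=x_i^m+\sum_{e}\sum_{j}\alpha_{e,ij}V_e\,\nu(x_j^m),\qquad (\alpha_{e,ij})_j=\operatorname{softmax}\big(\nu(x_i^m)^\top Q_e\,\nu(x_j^m)\big)_j .$$
Here $e$ runs over the $E$ heads of the sublayer. The query-key product $Q_e$ has rank at most $k$, and the output-value product $V_e$ has rank at most $v$. The arguments of the softmax are the *scores*. Odd sublayers are MLPs with $p$ neurons:
$$x_i^{m+1}=x_i^m+\sum_n c_n\operatorname{ReLU}\big(w_n\cdot\nu(x_i^m)+b_n\big)+d_m .$$
The output is $T(X)_i=Wx_i^{2N}\in\mathbb R^o$. Hats denote a second model.

**Definition 2.1 (Reproduction).** $\hat T$ *reproduces* $T$ if there is a linear map $U:\mathbb R^h\to\mathbb R^{\hat h}$ such that $\hat T(Ux_1,\dots,Ux_s)=T(X)$ on a dense subset of the domain of $T$. A *function-preserving transformation* from $\sigma$ to $\hat\sigma$ assigns to every model of shape $\sigma$ a model of shape $\hat\sigma$ that reproduces it.

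The map $U$ covers both zero padding and duplication of embedding coordinates. The assignment need not be linear, continuous or layerwise.

## 3 Function-preserving transformations

| Dimension | Condition on the new shape | Proof of necessity |
|---|---|---|
| Hidden dimension | $\hat h\ge h$ | A.1 |
| Layers | $\hat N\ge N$ | A.5 |
| MLP width | $\hat p\ge p$ | A.6 |
| Key dimension | $\hat k\ge\min(k,h)$ | A.7 |
| Heads and value dimension | $\hat E\ge E\,\lceil \min(v,h)/\hat v\rceil$ | A.7 |

*Table 1: The shapes reachable from $(p,E,v,k,h,N)$.*

### 3.1 Head splitting

The seventh transformation is elementary.

**Definition 3.1 (Head splitting).** Given $\hat v\ge1$, write each $V_e$ as a sum of $\lceil\min(v,h)/\hat v\rceil$ matrices of rank at most $\hat v$. Replace head $e$ by one head per summand. Each new head keeps the matrix $Q_e$, factored through dimension $\min(k,h)$.

The new heads have the attention weights of the old one, so their outputs add up to its output.

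### 3.2 Completeness

For a real $h\times h$ matrix $A$, let $[A]$ denote its traceless symmetric part.

**Definition 3.2 (Generic and overlapping models).** A model is *generic* if the following hold.

* **(G1)** Every head has $\operatorname{rank}Q_e=\min(k,h)$, $\operatorname{rank}V_e=\min(v,h)$, $[V_e]\ne0$ and $WV_e\ne0$. Distinct heads, in any layers, have $Q_e\ne\pm Q_{e'}$.
* **(G2)** $W\big(\sum_eV_e+\sum_{n\in S}c_nw_n^\top\big)\ne0$ for every set $S$ of neurons, where $e$ runs over all heads of the model.
* **(G3)** In the first MLP, any three vectors $w_n$ are linearly independent, and $[\sum_{n\in S}c_nw_n^\top]$ has at least four distinct eigenvalues whenever $|S|\ge2$.

A model is *overlapping* if any three of the functions $w_n\cdot u+b_n$ of its first MLP have a common zero with $|u|<1$.

For $h\ge4$, each of (G1)–(G3) fails only on a proper algebraic set of weights. For the eigenvalue condition, note that it says that $I,M,M^2,M^3$ are independent, where $M$ is the matrix in question. A generic model is overlapping whenever the biases of its first MLP are zero or sufficiently small.

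**Theorem 3.1 (Completeness).** Let $N\ge2$, $h\ge4$ and $p\ge3$. Let $T$ be any generic overlapping model of shape $\sigma$. For every shape $\hat\sigma$, the following are equivalent.

1. Some model of shape $\hat\sigma$ reproduces $T$.
2. The five inequalities of Table 1 hold.
3. $\hat\sigma$ is reached from $\sigma$ by head splitting and the six expansions of Gesmundo and Maile.
4. There is a function-preserving transformation from $\sigma$ to $\hat\sigma$.

Informally: the seven transformations reach every shape that can be reached at all, even by a construction tailored to the weights of one typical model.

For $2\Rightarrow3$, split the heads and then expand. The implications $3\Rightarrow4\Rightarrow1$ are immediate. Appendices A.1–A.7 prove $1\Rightarrow2$.

The proof first shows that two equal models remain equal when their attention weights and ReLU gates are frozen. It then continues the frozen models to large complex inputs near the cone $x\cdot x=0$. In a suitable limit, the extra coordinates drop out of the normalization. Every sublayer that still affects the normalization contributes one nested square root, and these roots can be read off in order.

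For example, take a generic overlapping model of shape $(3072,12,64,64,768,12)$. No model with 11 heads per layer reproduces it, whatever its other five dimensions. The same holds for 3071 neurons per layer, key dimension 63, hidden dimension 767, or 11 layers.

Overlap is used only for $\hat p\ge p$. That bound needs some assumption beyond genericity, because on an open set of weights every MLP has a neuron that never fires.

### 3.3 Fusion

**Definition 3.3 (Fusion).** A *fusion* of two models $T_1,T_2$ with the same input space is a model that reproduces the tokenwise concatenation $X\mapsto(T_1(X),T_2(X))$.

**Theorem 3.2 (No exact fusion).** Let $T_1,T_2$ be generic models of depth at least two and hidden dimension $h\ge4$. If they have a fusion of any shape, then their first-layer matrices $Q_e$ agree up to order and signs. In particular, almost every pair has no fusion.

Informally: a model can be enlarged indefinitely, but two unrelated models have no common enlargement. The proof is in Appendix A.8.

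### 3.4 Serialization

The next result gives two settings in which width can be traded for depth.

**Theorem 3.3 (Serialization).**

(a) If $\nu$ is replaced by the identity, every model of shape $(p,E,v,k,h,N)$ is reproduced in shape $\big(1,1,1,k,(2N+1)h,N(Ev+p)\big)$.

(b) With RMSNorm and $\varepsilon>0$, every model of shape $(p,E,v,k,h,1)$ is reproduced in shape $\big(h+2,E,v,k,\,h+1+p(h+3),\,p\big)$.

Informally: normalization is what makes MLP expansion and head addition indispensable. Even with normalization, an arbitrarily wide MLP can be serialized exactly if no sublayer comes after it.

The proof is in Appendix A.9. Part (b) shows that the assumption $N\ge2$ cannot be removed from Theorem 3.1.

## 4 Related work

Function-preserving growth goes back to Net2Net (Chen et al., 2016). Transformer versions include those of Gesmundo and Maile (2023) and LEMON (Wang et al., 2023). Deep Fusion (Mazzawi et al., 2023) combines several models, with a discrepancy caused by normalization. Theorem 3.2 shows that under RMSNorm no construction combines generic models exactly. Theorem 3.3(a) is the familiar register construction for unnormalized networks; see Stier (2026), and de Feo (2026) for a related trade in Transformers.

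Identifiability of attention is studied by Henry et al. (2024) and Tran et al. (2024). The closest work is Konda (2026), who proves that generic LLaMA-style decoders are determined by their function up to explicit symmetries. That paper also identifies the sublayers when the second model has other numbers of heads and neurons or another value dimension. It keeps the hidden dimension, depth and key dimension equal. Its conclusion about weights is finer than ours and concerns a different variant of the architecture. Theorem 3.3(b) shows that, in our setting, sublayers are no longer determined once the hidden dimension and depth may grow.

Several of our tools have precedents. Konda treats exponentials of scores as independent coordinates. Both Konda and Lin et al. (2026) expand at large real inputs. Marcotte and Bruna (2026) apply the Ax–Schanuel theorem to attention. Frozen attention patterns and the products $Q_e,V_e$ appear in Elhage et al. (2021). To our knowledge, the complex limit of Lemma A.2 and the invariant of Lemma A.4 are new.

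## 5 Conclusion

The six expansions and head splitting account for all function-preserving changes of shape from models with $N\ge2$, $h\ge4$ and $p\ge3$. Five of the six expansions are indispensable. Expansion of the value dimension can be replaced by adding heads.

These results concern exact equality on real-valued inputs, as do the original expansion theorems. They give no lower bound for approximation or for a finite vocabulary. We have not treated causal masks, rotary positions, gated MLPs or a final normalization. The classification at depth one also remains open.

## A Proofs

We use two published results.

**Ax (1971).** If analytic germs $y_1,\dots,y_n$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}(\text{Jacobian of }y).$$

**Sussmann (1992).** If $\varphi_1,\dots,\varphi_n$ are nonconstant real affine functions, no two equal up to sign, then $1,\tanh\varphi_1,\dots,\tanh\varphi_n$ are linearly independent.

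In A.1–A.7, $T$ is generic, $N\ge2$, $h\ge4$, and $\hat T$ reproduces $T$. By continuity the two agree wherever both are defined. The dot product is always bilinear, also for complex vectors.

### A.1 Hidden dimension

Since $|\nu|\le1$, all residual updates are bounded. For a unit vector $u$, as $\lambda\to+\infty$,
$$T(\lambda u,\dots,\lambda u)_s-\lambda Wu\ \longrightarrow\ \phi(u)=W\Big(P_s+\sum_eV_eu+\sum_nc_n\operatorname{ReLU}(w_n\cdot u+b_n)+\sum_m d_m\Big),$$
with sums over the whole model. As $W\neq0$, the function $T$ is unbounded, so $U\ne0$. The same computation for $\hat T$, at points with $Uu\ne0$, gives $\hat WU=W$ and $\phi(u)=\hat\phi(Uu/|Uu|)$.

On some open set of directions, all the ReLU gates in this identity are constant. The linear part of $\phi$ there is nonzero by (G2). One output coordinate therefore gives, on an open cone,
$$\ell(x)/|x|=\hat\ell(x)/|Ux|+c,$$
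with linear forms $\ell\ne0$ and $\hat\ell$ and a constant $c$.

Thus $|x|$ lies in the field $\mathbb R(x)(|Ux|)$. It does not lie in $\mathbb R(x)$, so $|x|^2|Ux|^2$ is a square in $\mathbb R(x)$. The irreducible polynomial $|x|^2$ must then divide $|Ux|^2$. Hence $U$ is a positive multiple of an isometry, and $\hat h\ge h$. ∎

Rotating and rescaling the stream of $\hat T$ changes its weights and $\hat\varepsilon$, but not its shape. We may therefore assume that $U$ is the zero padding $\iota$, with $\hat W\iota=W$.

For weights of $\hat T$, write $A^\circ=\iota^\top A\iota$ and $w^\circ=\iota^\top w$. Formulas stated for both models use $\iota=I$ in the case of $T$.

### A.2 Freezing

A *pattern* assigns a real number to every score position $(e,i,j)$, and a gate $\gamma\in\{0,1\}$ to every neuron at every token. The *frozen model* feeds the assigned numbers to the softmax and replaces $\operatorname{ReLU}(z)$ by $\gamma z$. Its normalizations are not frozen. Its sublayers have the form
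$$x_i^{m+1}=x_i^m+\sum_jA^m_{ij}\,\nu(x_j^m)+d^m_i. \tag{1}$$

The updates are bounded uniformly over patterns. For large $C$, all frozen models are therefore defined on the connected set $\Omega=\{X:|x_i|>C\text{ for all }i\}$. They are analytic jointly in $X$ and the assigned scores, and, uniformly over patterns,
$$\nu(x_i^m)=\iota x_i/|x_i|+O(1/|x_i|). \tag{2}$$

A *wall* is a set $\{u\in S^{h-1}:w_n^\circ\cdot u+b_n=0\}$, for a neuron of either model with $w_n^\circ\ne0$.

**Lemma A.1.** Let $u\in S^{h-1}$ lie on no wall, and let $Z\in\mathbb R^{h\times h}$. The frozen versions of $T$ and $\hat T$ agree on $\Omega$ for patterns of the following form.

* Score $(e,s,1)$ is $\langle Q_e^\circ,Z\rangle$, score $(e,1,s)$ is $\langle Q_e^\circ,Z^\top\rangle$, and all other scores are zero.
* Every neuron with $w_n^\circ\ne0$ has gate $\mathbf 1[w_n^\circ\cdot u+b_n>0]$ at every token.

*Proof.* Choose $X_0\in\Omega$ near which all true gates of both models are constant. Such points are dense, because the boundary of an open set is nowhere dense. The true scores are analytic near $X_0$.

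*Independent exponentials.* Modulo constants, the scores of the two models generate a free abelian group. Choose a basis $f_1,\dots,f_M$, each a fixed integer combination of scores. Every score $\ell$ then satisfies
$$\ell=\ell(X_0)+\sum_aq_{\ell a}\big(f_a-f_a(X_0)\big),\qquad q_{\ell a}\in\mathbb Z. \tag{3}$$
Put $t_a=\exp(f_a-f_a(X_0))$. All attention weights are rational in $t$. So all streams, and hence all $f_a$, are algebraic over $\mathbb C(X,t)$.

For all but countably many real $\kappa$, the $f_a$ and the $sh$ coordinates of $\kappa X$ are $\mathbb Q$-linearly independent modulo constants. Ax's theorem gives
$$\operatorname{trdeg}\mathbb C(f,X,t,e^{\kappa X})\ge M+2sh.$$
Removing the $sh$ exponentials $e^{\kappa X}$ and the algebraic elements $f$ leaves $\operatorname{trdeg}\mathbb C(X,t)\ge M+sh$. Thus the coordinates of $(X,t)$ are algebraically independent.

*Transfer to frozen models.* For $\theta\in\mathbb R^M$, freeze both models with the gates of $X_0$ and the scores $\ell(X_0)+\sum_aq_{\ell a}\theta_a$. On the graph $\theta=f(X)-f(X_0)$, for $X$ near $X_0$, the frozen computations coincide with the true ones.

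Let $\Phi(X,\theta)$ be a polynomial in the normalized streams and outputs of the frozen models. It is analytic on $\Omega\times\mathbb R^M$ and algebraic over $\mathbb R(X,e^\theta)$. If $\Phi\not\equiv0$, it satisfies a polynomial relation $F(X,e^\theta,\Phi)=0$ with $F(\cdot,\cdot,0)\ne0$. Then $\Phi$ cannot vanish on the whole graph, since $F(X,t,0)=0$ would contradict algebraic independence. So every such identity that holds on the graph holds everywhere.

In particular, the frozen outputs agree for every $\theta$. Also, (3) holds on all of $\Omega$ when each score is recomputed from the frozen stream as $\nu(x_i^m)^\top Q_e\nu(x_j^m)$.

*Choice of $\theta$.* In the latter identity, put $x_i=\lambda u_i$ with unit vectors $u_i$, and let $\lambda\to\infty$. By (2), the recomputed scores tend to $\ell^\infty=u_i^\top Q_e^\circ u_j$. Hence $\ell^\infty-\sum_aq_{\ell a}f_a^\infty$ is constant on $(S^{h-1})^s$.

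For independent uniform $u_i$, define
$$\Lambda(g)=h^2\,\mathbb E\big[g\cdot u_s^\top Zu_1\big].$$
This functional kills constants. It sends $u_s^\top Qu_1$ to $\langle Q,Z\rangle$ and $u_1^\top Qu_s$ to $\langle Q,Z^\top\rangle$. By parity it kills every other $u_i^\top Qu_j$. So the choice $\theta_a=\Lambda(f_a^\infty)$ assigns the scores $\ell(X_0)+\Lambda(\ell^\infty)$.

Finally, take $X_0$ within distance 1 of $(\lambda u,\dots,\lambda u)$, and let $\lambda\to\infty$ along a sequence with constant gates. By (2), the gates are as stated. Also $\ell(X_0)\to u^\top Q_e^\circ u$, which is independent of $j$ and so does not affect the softmax. Equality of the frozen models passes to the limit. ∎

From now on, $A^m_{ij}$ refers to these patterns. For an attention sublayer, $A^m_{ij}=\sum_e\alpha_{e,ij}V_e$ is independent of $u$, and
$$\alpha_{e,ss}=\frac1{s-1+e^{\langle Q_e^\circ,Z\rangle}},\qquad \alpha_{e,s1}=1-(s-1)\alpha_{e,ss}. \tag{4}$$
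The weights $\alpha_{e,11}$ and $\alpha_{e,1s}$ are given by the same formulas with $Z^\top$ in place of $Z$.

For an MLP, $A^m_{ij}=0$ when $i\ne j$, and $A^m_{ii}\iota=\sum c_nw_n^{\circ\top}$, summed over the neurons active at $u$. This is independent of $i$ and $Z$.

Each weight in (4) is an affine function of $\tanh\frac12(\langle Q_e^\circ,Z\rangle-\log(s-1))$. Sussmann's theorem therefore gives the following.

**(S)** If a sum $\sum_e\alpha_{e,ss}(Z)M_e$ with constant matrix coefficients is constant in $Z$, then for each $Q\ne0$ the part with $Q_e^\circ=\pm Q$ is constant. The same holds for $\alpha_{e,s1}$.

In particular, by (G1), such a sum over distinct heads of $T$ is nonconstant unless all $M_e$ vanish.

### A.3 The complex limit

Let $\Gamma=\{\xi\in\mathbb C^h:\xi\cdot\xi=0\}$. This cone is irreducible and spans $\mathbb C^h$. For real $A$, the form $\xi\cdot A\xi$ vanishes on $\Gamma$ exactly when $[A]=0$.

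Given $\xi_1,\dots,\xi_s\in\Gamma$, put
$$a^m_{ij}=2\,\xi_i\cdot(A^m_{ij})^\circ\xi_j,\qquad \beta^m_j=WA^m_{sj}\,\iota\xi_j .$$
For complex $r_1,\dots,r_s$ of large modulus, define
$$R_i^0=r_i,\qquad (R_i^{m+1})^2=(R_i^m)^2+\sum_j\frac{a^m_{ij}}{R_j^m},\qquad G(r)=\sum_{m,j}\frac{\beta^m_j}{R_j^m}, \tag{5}$$
taking the roots with $R_i^m/r_i$ near 1.

**Lemma A.2.** $G=\hat G$.

*Proof.* Write $x_i=\rho_iz_i$, with $\rho_i\in\mathbb C$, $z_i\in\mathbb C^h$ and $z_i\cdot z_i=1$. Let $\mu=\max_i\|z_i\|\ge1$, using the Hermitian norm. For large $C'$, consider the connected complex manifold
$$\mathcal D=\{(\rho,z):|\rho_i|>C'\mu^2\text{ for all }i\}.$$

Put $y_i^m=x_i^m-\iota x_i$. If $y_i^m=O(\mu)$ on $\mathcal D$, then
$$x_i^m\cdot x_i^m+\varepsilon=\rho_i^2\big(1+O(\mu^2/|\rho_i|)\big).$$
This has a holomorphic square root whose ratio to $\rho_i$ is near 1. Hence $\nu(x_i^m)=O(\mu)$, and (1) gives $y_i^{m+1}=O(\mu)$. By induction, both frozen models extend holomorphically to $\mathcal D$. They agree for real $z_i$ and large positive $\rho_i$, so by the identity theorem they agree on $\mathcal D$.

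Suppose all $\xi_i\ne0$. Put $\eta_i=\bar\xi_i/\|\xi_i\|^2$, so that $\xi_i\cdot\eta_i=1$ and $\eta_i\cdot\eta_i=0$. Take
$$x_i=\lambda^3\xi_i+\tfrac12\lambda r_i^2\eta_i,\qquad \rho_i=\lambda^2r_i .$$
Then $x_i\cdot x_i=\rho_i^2$ and $z_i=\lambda\xi_i/r_i+O(1/\lambda)$. For fixed large $r$, these points lie in $\mathcal D$ for all large $\lambda$.

Since $y_i^m=O(\lambda)$,
$$\lambda^{-4}(x_i^m\cdot x_i^m+\varepsilon)=r_i^2+2\,\iota\xi_i\cdot y_i^m/\lambda+O(\lambda^{-2}).$$
The extra coordinates of $y_i^m$ enter only the error term. Induction on $m$ now gives, as $\lambda\to\infty$,
$$\frac{\nu(x_i^m)}\lambda\to\frac{\iota\xi_i}{R_i^m},\qquad \frac{y_i^m}{\lambda}\to\sum_{l<m}\sum_j\frac{A^l_{ij}\iota\xi_j}{R_j^l}.$$
Subtract $Wx_s=\hat W\iota x_s$ from the two outputs at position $s$, and divide by $\lambda$. The limits are $G$ and $\hat G$. The case where some $\xi_i=0$ follows by continuity. ∎

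### A.4 The signature

**Lemma A.3.** Let $a_1,\dots,a_K\in\mathbb C\setminus\{0\}$ and $\beta_0,\dots,\beta_K\in\mathbb C^o$. Define germs at $r=\infty$ by
$$R_0=r,\qquad R_l=\sqrt{R_{l-1}^2+a_l/R_{l-1}}\sim r,\qquad G=\sum_{l=0}^K\beta_l/R_l .$$
Without knowledge of $K$, the germ $G$ determines the list $(\beta_0,a_1,\beta_1,a_2,\dots)$ up to its last nonzero $\beta_l$.

*Proof.* If $K\ge1$, put $\omega=R_1^2=r^2+a_1/r$. As $\omega\to\infty$, every $R_l$ with $l\ge1$ tends to infinity, for every choice of square roots. This happens in particular as $r\to0$. So $rG\to\beta_0$ as $r\to0$ on every branch, which is also true for $K=0$. Thus $G$ determines $\beta_0$ and $H=G-\beta_0/r$.

As a function of $R_1$, the germ $H$ has the same form as $G$, with a shorter list. By induction, $H=0$ exactly when $\beta_1=\dots=\beta_K=0$. It remains to show that a nonzero $H$ determines $a_1$. It then determines $R_1$, and induction finishes the proof.

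Take a nonzero coordinate of $H$. It lies in a tower of quadratic extensions of $\mathbb C(\omega)$, so its degree over $\mathbb C(\omega)$ is a power of two. On the other hand, $[\mathbb C(r):\mathbb C(\omega)]=3$. These degrees are coprime, so its minimal polynomials over $\mathbb C(\omega)$ and over $\mathbb C(r)$ coincide.

The constant term $\Psi$ of this polynomial is therefore a nonzero rational function of $\omega$, and $H$ determines it as a function of $r$. Up to sign, $\Psi$ is a product of conjugates, each of which tends to zero as $\omega\to\infty$. So for some $n\ge1$ and $c\ne0$,
$$\Psi=c\,\omega^{-n}\big(1+c'\omega^{-1}+O(\omega^{-2})\big)=c\,r^{-2n}\big(1+c'r^{-2}-n\,a_1r^{-3}+O(r^{-4})\big).$$
This expansion determines $n$, $c$ and $a_1$. ∎

Fix $u$ on no wall. To sublayer $m$ attach the following analytic functions of $Z$:
$$D_m=[(A^m_{ss})^\circ],\qquad B_m=WA^m_{ss}\,\iota .$$
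Call $m$ *marked* if $D_m\not\equiv0$. Cut the sequence of sublayers into blocks, with a cut just after each marked sublayer.

Now list the sum of $B_m$ over the first block, then $D_m$ for the first marked sublayer, then the sum of $B_m$ over the second block, and so on. Stop after the last block sum that is not identically zero. This list is the *signature* of the model at $u$.

**Lemma A.4.** $T$ and $\hat T$ have the same signature at $u$.

*Proof.* In (5), take $\xi_s=\xi$ and $\xi_j=0$ for $j\ne s$. Then $a^m_{ss}=2\xi\cdot D_m\xi$ and $\beta^m_s=B_m\xi$, and all other coefficients vanish. Unmarked sublayers leave $R_s$ unchanged.

For a dense set of $(Z,\xi)\in\mathbb R^{h\times h}\times\Gamma$, every marked sublayer of both models has $a^m_{ss}\ne0$, and every block sum that is not identically zero is nonzero on $\xi$. At these points Lemmas A.2 and A.3 show that the evaluated lists agree. By continuity and the properties of $\Gamma$, the signatures agree. ∎

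### A.5 Layers

For an MLP of either model, $D_m$ and $B_m$ are constant in $Z$. For an attention sublayer of $T$, both are nonconstant, by (S) and (G1). So each attention sublayer of $T$ ends a block whose sum is nonconstant.

The signature therefore contains $N-1$ nonconstant entries $D_m$, followed later by a nonconstant block sum. In $\hat T$, these entries must come from $N$ distinct attention sublayers. Hence $\hat N\ge N$. ∎

Since $N\ge2$, the signature always contains $D_0$. It also contains $D_1$ whenever sublayer 1 is marked.

### A.6 MLP width

Assume now that $p\ge3$ and that $T$ is overlapping. Let $O_{nn'}\subset S^{h-1}$ be the open set on which neurons $n,n'$ of the first MLP of $T$ are both active. Let $O$ be the union of these sets over all pairs.

Take three neurons $n,n',n''$, and project the sphere radially from their common zero inside the ball. This homeomorphism turns their signs into the signs of three independent linear forms. Hence $O_{nn'}$ is connected, it meets $O_{nn''}$, and neuron $n''$ takes both signs on it. So $O$ is connected and is crossed by all $p$ walls of the first MLP. These walls are distinct by (G3).

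Let $u\in O$ lie on no wall. By (G3), $D_1(u)$ has at least four distinct eigenvalues, so sublayer 1 is marked. By Lemma A.4, the first marked sublayer of $\hat T$ carries the nonconstant entry $D_0$, so it is an attention sublayer. Its index $m_0$ is independent of $u$, because the entries of attention sublayers are. The second marked sublayer $m(u)$ satisfies
$$\hat D_{m(u)}(u)=D_1(u).$$

We claim that $m(u)$ is constant. Let $u,u'\in O$ lie on opposite sides of a wall, near a point that belongs to no other wall. Neurons that share this wall have parallel vectors $w_n^\circ$. So for every $m$, the difference $\hat D_m(u)-\hat D_m(u')$ has the form $[cw^\top]$, and has at most three distinct eigenvalues.

If $m(u)<m(u')$, then sublayer $m(u)$ lies strictly between the first two sublayers marked at $u'$. Thus $\hat D_{m(u)}(u')=0$, and $D_1(u)$ has the form $[cw^\top]$, a contradiction. By symmetry, $m(u)=m(u')$.

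Intersections of distinct walls, and walls consisting of a single point, have codimension at least two in the sphere. Removing them leaves $O$ connected, which proves the claim.

So a single sublayer $m$ of $\hat T$ satisfies $\hat D_m=D_1$ throughout $O$, off the walls. Across the wall of neuron $n$, the matrix $D_1$ jumps by $\pm[c_nw_n^\top]$. This is nonzero, since otherwise (G3) would fail for any pair containing $n$. Sublayer $m$ therefore has a neuron for each of $p$ distinct walls, and $\hat p\ge p$. ∎

### A.7 Heads, value dimension and key dimension

The entries $D_m$ see only traceless symmetric parts. To recover the full value matrices we use two tokens. Fix $u$ on no wall, and set $\xi_j=0$ for $j\notin\{1,s\}$. Indices $i,j$ now range over $\{1,s\}$.

Call sublayer $m$ *live* if the $2\times2$ matrix $(a^m_{ij})$ is not identically zero in $(Z,\xi_1,\xi_s)$. Swapping the two tokens and transposing $Z$ exchanges the roles of its rows. So neither row of a live sublayer vanishes identically. Marked sublayers are live. The first live sublayer of $T$ is 0; let $m_*$ be that of $\hat T$.

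By (S), (G1) and $N\ge2$, each signed sum $\sum_{m\ge1}\pm B_m$ of $T$ is nonconstant in $Z$. Hence there is a dense set of $(Z,\xi_1,\xi_s)$ at which:

* both rows of $(a^0_{ij})$ and of $(\hat a^{m_*}_{ij})$ are nonzero;
* $a^0_{ss}\ne0$;
* every signed sum $\sum_{m\ge1}\pm\beta_s^m$ of $T$ is nonzero.

Fix such a point, and put
$$L_i=\sum_ja^0_{ij}/r_j,\qquad \hat L_i=\sum_j\hat a^{m_*}_{ij}/r_j .$$
Fix nonzero $r_1,r_s$ at which these four numbers are nonzero.

Continue the identity $G(\delta r)=\hat G(\delta r)$, between algebraic functions of $\delta$, from large $\delta$ to $\delta\to0^+$. In $T$ we have $R^0_i=\delta r_i$. For $m\ge1$, (5) gives $(R_i^m)^2=L_i/\delta+O(\delta^{1/2})$ on every branch. Therefore
$$G(\delta r)=\delta^{-1}\sum_j\frac{\beta^0_j}{r_j}+\delta^{1/2}\sum_j\frac{g_j}{\sqrt{L_j}}+o(\delta^{1/2}),\qquad g_j=\sum_{m\ge1}\pm\beta_j^m,$$
for some signs. The same expansion holds for $\hat T$, with sublayers $m\le m_*$ in the first term and $m>m_*$ in the second. Comparing coefficients,
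$$\frac{g_1}{\sqrt{L_1}}+\frac{g_s}{\sqrt{L_s}}=\frac{\hat g_1}{\sqrt{\hat L_1}}+\frac{\hat g_s}{\sqrt{\hat L_s}} .$$

Now replace $(\xi_1,r_1)$ by $(\kappa\xi_1,\kappa r_1)$ with $\kappa>0$. For fixed signs, this multiplies $g_1,\hat g_1,L_1,\hat L_1$ by $\kappa$ and leaves the quantities indexed by $s$ unchanged. Let $\kappa\to0$ along a sequence on which the signs are constant. We obtain
$$g_s/\sqrt{L_s}=\hat g_s/\sqrt{\hat L_s}.$$
Here $g_s\ne0$, and $g_s,\hat g_s$ range over finite sets that do not depend on $r$. So the rational function $\hat L_s/L_s$ takes finitely many values, and is a nonzero constant.

Since $a^0_{ss}\ne0$, it follows that $\hat a^{m_*}_{ss}\ne0$. Thus $m_*$ is the first marked sublayer of $\hat T$, and Lemma A.4 gives $\hat a^{m_*}_{ss}=a^0_{ss}$. The constant is therefore 1, so $\hat a^{m_*}_{s1}=a^0_{s1}$. By density, and because $\Gamma$ spans $\mathbb C^h$,
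$$\sum_{e\text{ in sublayer }0\text{ of }T}\alpha_{e,s1}(Z)\,V_e=\sum_{e'\text{ in sublayer }m_*\text{ of }\hat T}\alpha_{e',s1}(Z)\,\hat V_{e'}^\circ\qquad\text{for all }Z.$$

For a first-layer head $e$ of $T$, let $F_e$ be the set of heads $e'$ of sublayer $m_*$ with $\hat Q_{e'}^\circ=\pm Q_e$. These $E$ sets are disjoint by (G1). By (S),
$$\alpha_{e,s1}V_e-\sum_{e'\in F_e}\alpha_{e',s1}\hat V_{e'}^\circ$$
is constant in $Z$. Subtracting its values at two points where $\alpha_{e,s1}$ differs shows that $V_e$ is a linear combination of the $\hat V^\circ_{e'}$ with $e'\in F_e$.

Hence $|F_e|\,\hat v\ge\operatorname{rank}V_e=\min(v,h)$, and summing over $e$ gives
$$\hat E\ge E\,\lceil\min(v,h)/\hat v\rceil .$$
In particular $F_e$ is nonempty, so $\hat k\ge\operatorname{rank}Q_e=\min(k,h)$. This completes the proof of Theorem 3.1. ∎

### A.8 Fusion

A fusion reproduces $T_1$ with one part of its read-out and $T_2$ with the other, using the same $U$. Fix $u$ on no wall of the three models. The first marked sublayer of the fusion does not depend on the read-out. By Lemma A.4, the functions $D_0=\sum_e\alpha_{e,ss}(Z)[V_e]$ of $T_1$ and $T_2$ are therefore equal. By (S) and (G1), each first-layer $Q_e$ of either model occurs, up to sign, in the first layer of the other. ∎

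### A.9 Serialization

**(a)** Use $2N+1$ registers of dimension $h$, with $x_i+P_i$ in register 0. To simulate sublayer $m$, read the sum of registers $0,\dots,m$ and write to register $m+1$. These writes do not alter what is read. So each neuron, and each of the at most $v$ rank-one parts of each head, can occupy a layer of its own. The bias $d_m$ is written together with one of the neurons. The read-out applies $W$ to the sum of all registers. ∎

**(b)** Take $\hat\varepsilon=\varepsilon/2$. Add one coordinate, initialized to $\sqrt{\varepsilon/2}$ by the positional embedding, and $p(h+3)$ storage coordinates initialized to zero. The first attention sublayer copies that of $T$, and all later attention sublayers are zero.

Let $x$ be the stream of $T$ at a token after attention. We keep the new stream in the form $(x,\kappa,y)$, where $\kappa>0$ is independent of the input and $\kappa^2+|y|^2=\varepsilon/2$. Its normalizing denominator is then $\sqrt{|x|^2+\varepsilon}$, as in $T$. So every MLP has linear access to $\nu(x)$ and to the unit vector
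$$\tilde u=(x,\sqrt\varepsilon)/\sqrt{|x|^2+\varepsilon}\in\mathbb R^{h+1}.$$

Let $z_n=w_n\cdot\nu(x)+b_n$. Choose orthonormal vectors $e_1,\dots,e_h\in\mathbb R^{h+1}$ orthogonal to $(w_n,0)$. The $n$-th MLP writes $\delta$ times the following $h+3$ numbers into fresh storage coordinates:
$$\operatorname{ReLU}(z_n),\quad \operatorname{ReLU}(-z_n),\quad z_n-2b_n,\quad \sqrt2\,|w_n|\,e_l\cdot\tilde u\quad(1\le l\le h).$$
This takes $h+2$ neurons, because $z_n=\operatorname{ReLU}(z_n)-\operatorname{ReLU}(-z_n)$ and $e_l\cdot\tilde u=\operatorname{ReLU}(e_l\cdot\tilde u+1)-1$.

The squares of these numbers sum to the constant $2|w_n|^2+2b_n^2$. The output bias of the same MLP can therefore lower $\kappa$ so that $\kappa^2+|y|^2$ is unchanged. For small $\delta>0$, $\kappa$ stays positive through all $p$ layers.

The final stream contains $x$, each $\delta\operatorname{ReLU}(z_n)$, and a nonzero constant. The output $W\big(x+\sum_nc_n\operatorname{ReLU}(z_n)+d_1\big)$ of $T$ is a linear function of these. ∎
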